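\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Fint}{\mathcal{F}_{\mathrm{int}}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\supp}{supp}

\title{A Short Derivation of Hartigan's Cluster Tree from Three Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Arias-Castro and Coda that their axioms for hierarchical clustering lead to Hartigan's cluster tree. The axioms describe the components of a thresholded graph, and these can be compared directly with the clusters of a continuous density. No connectivity assumption on the density is needed. In particular, the proof covers every continuous density on a Euclidean space that vanishes at infinity.
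\end{abstract}

\section{Introduction}

To call a clustering of a sample accurate, one needs to know what the clusters of the population are. The usual hierarchical answer is that of Hartigan \cite{hartigan}: they are the connected components of the upper level sets of the density. Arias-Castro and Coda \cite{AC} derive this answer from three axioms. They impose the axioms on piecewise constant densities, keep the finest tree that obeys them, and pass to uniform limits. Their main theorem is that, for a continuous density, the limit is Hartigan's tree, up to merge distortion zero \cite[Th 4.2]{AC}. They also give conditions under which the limit exists \cite[Prop 4.4 and B.1]{AC}.\footnote{Statement numbers, and all comments on \cite{AC}, refer to the arXiv version of July 2024. We have not compared it with the journal text.}

The original proof has four stages. It shows by contradiction that the sets obeying the axioms are nested, identifies them with the Hartigan clusters of the piecewise constant function by a second argument by contradiction, proves that Hartigan trees are stable, and takes a limit. We start instead from the observation that the axioms spell out what it means to be a component of a thresholded graph. Nestedness is then immediate, and a single estimate gives the main theorem. The Hartigan tree of a piecewise constant function is never needed.

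Existence also becomes simpler. We obtain the connectivity of the approximating functions from the ambient space rather than from the density. This removes a hypothesis, and with it the need for a separate construction when the support is disconnected. For Euclidean space, one explicit lattice replaces an induction on the dimension.

\subsection{Related Work}

The definitions and axioms below are those of \cite{AC}, as is the plan of approximating a density on a fine partition and using shifted cubes for that partition. Thomann, Steinwart and Schmid \cite{thomann} had earlier axiomatized the hierarchical clustering of measures, through additivity and continuity. The recent axioms of Kuroda et al.\ \cite{kuroda} concern a different object, namely methods acting on finite dissimilarity data. We know of no proof of the theorem other than that of \cite{AC}.

Our ingredients are familiar. In image analysis, a connected set of pixels that is brighter than all adjacent pixels is called an extremal region \cite{matas}, and it is well known that such regions are the components of the thresholded images. Proposition~\ref{prp:blocks} is this fact for a general graph. The estimate in Theorem~\ref{thm:main} adapts the level-shifting argument behind the stability of the merge distortion metric, found in \cite[Th 17]{eldridge}, \cite[Lem 1]{kim} and \cite[Lem 2.6]{AC}. The partition in the appendix is a form of Lebesgue's brick tiling; see \cite[Sec 2]{ivanov}, and \cite[Sec 7]{rounding} for the description of such tilings by lattices.

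\subsection{Content}

Section~\ref{sec:prelim} contains the definitions and one topological lemma. Section~\ref{sec:axioms} describes the sets that obey the axioms. Section~\ref{sec:continuous} proves the main theorem and the existence of the limit. Section~\ref{sec:discussion}, which the proofs do not use, examines two points in \cite{AC} that require care. Euclidean spaces are treated in Appendix~\ref{sec:euclidean}.

\section{Preliminaries}
\label{sec:prelim}

Let $(\Omega,d)$ be a metric space. Functions on $\Omega$ take values in $[0,\infty)$, and $\supp(f)$ is the closure of $\{f>0\}$. By convention, connected sets are nonempty and $\sup\emptyset=0$. Recall that any set lying between a connected set and its closure is connected.

\begin{definition}[\textbf{Cluster trees}]
A cluster tree for $f$ is a family of connected subsets of $\supp(f)$, any two of which are disjoint or nested. The Hartigan tree $\cH_f$ consists of the connected components of the sets $\{f\ge t\}$, $t>0$.
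\end{definition}

\begin{definition}[\textbf{Merge distortion}]
The height of a nonempty set $C$ under $f$ is $h_f(C)=\inf_C f$. For families $\cC,\cC'$ of nonempty sets, define the merge height and the merge distortion by
\begin{gather*}
m_{\cC,f}(x,y)=\sup\{h_f(C): C\in\cC,\ x,y\in C\},\\
d_M\big((\cC,h_f),(\cC',h_g)\big)=\sup_{x,y\in\Omega}\big|m_{\cC,f}(x,y)-m_{\cC',g}(x,y)\big|.
\end{gather*}
We abbreviate $m_{\cH_f,f}$ to $m_f$.
\end{definition}

\begin{definition}[\textbf{Regions, neighbors and blocks}]
A region is a bounded connected set with connected interior. Regions $A$ and $A'$ are neighbors, written $A\sim A'$, if $\Int(\overline{A}\cup\overline{A'})$ is connected. This relation makes any family of disjoint regions into a graph. A block of the family is the union of the regions in one component of that graph.
\end{definition}

The closures of two neighbors meet, since otherwise they would separate the interior of their union. A family of regions is \emph{internally connected} if the converse holds: any two members, distinct or not, whose closures meet are neighbors.

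\begin{lemma}
\label{lem:blocks}
Let $\cA$ be a locally finite, internally connected family of disjoint regions. Then each block has connected closure, and each connected subset of $\bigcup\cA$ lies in a single block.
\end{lemma}

\begin{proof}
Two members of $\cA$ are neighbors exactly when their closures meet. By local finiteness, the closure of a union of members is the union of their closures. So the closure of a block $B$ is connected, and is disjoint from the closure of the union $B'$ of the other blocks. A connected subset of $B\cup B'$ therefore cannot meet both $B$ and $B'$.
\end{proof}

\section{Axioms}
\label{sec:axioms}

\subsection{Axioms for Piecewise Constant Functions}

The class $\cF$ consists of the functions
\[
g=\sum_{i\in I}\lambda_i\,\bbI_{A_i}
\]
such that $I$ is finite, the $\lambda_i$ are positive, the $A_i$ are disjoint regions, and $\supp(g)$ has connected interior. The subclass $\Fint$ consists of those for which $\{A_i\}$ is internally connected. The axioms of \cite{AC} ask the following of every cluster $C$ of $g$.
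\begin{itemize}
\item[(A1)] Any two of the $A_i$ inside $C$ are joined by a chain of neighbors among the $A_i$ inside $C$.
\item[(A2)] $C$ is the union of one or more of the $A_i$.
\item[(A3)] If $A_i\subseteq C$, $A_j\not\subseteq C$ and $A_i\sim A_j$, then $\lambda_j<h_g(C)$.
\end{itemize}

\subsection{Finest Hierarchical Clustering}

As in the proof of \cite[Prop 3.3]{AC}, let $\cC_g^*$ be the family of all sets that satisfy (A1)--(A3). For $t>0$, a \emph{$t$-block} is a block of $\cA_t=\{A_i:\lambda_i\ge t\}$. The $t$-blocks partition $\{g\ge t\}$.

\begin{proposition}
\label{prp:blocks}
For $g\in\cF$, the members of $\cC_g^*$ are exactly the $t$-blocks, $t>0$.
\end{proposition}

\begin{proof}
A $t$-block satisfies (A1) and (A2) by definition. It satisfies (A3) because a neighboring region outside it must have value less than $t$. Conversely, let $C\in\cC_g^*$ and $t=h_g(C)$. By (A2), $C$ is a union of vertices of the graph $\cA_t$. By (A1) these vertices span a connected subgraph, and by (A3) no edge of $\cA_t$ leaves it. So $C$ is a $t$-block.
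\end{proof}

For $s\le t$, each $t$-block lies in one $s$-block and misses the others. Hence any two members of $\cC_g^*$ are disjoint or nested. Since $\cC_g^*$ contains every family that obeys the axioms, it is the unique finest nested family that does. It is called the finest axiom cluster tree of $g$.

\subsection{Comparison with Hartigan's Cluster Tree}

Although we will not need it, the piecewise constant theorem \cite[Th 3.5]{AC} follows at once. It is tacit in \cite{AC} that the members of $\cC_g^*$ are connected, and we make this explicit (see Section~\ref{sec:boundaries}).

\begin{theorem}
\label{thm:pw}
Let $g\in\Fint$. Then $\cC_g^*=\cH_g$ if and only if the members of $\cC_g^*$ are connected.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:blocks}, each component of $\{g\ge t\}$ lies in one $t$-block. So if the $t$-blocks are connected, they are the components of $\{g\ge t\}$. Conversely, members of $\cH_g$ are connected.
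\end{proof}

\section{Extension to Continuous Functions}
\label{sec:continuous}

\subsection{Identification of the Limit}

\begin{definition}[\textbf{Axiom cluster tree}]
\label{def:axiomtree}
A cluster tree $\cC$ for a continuous function $f$ is an axiom cluster tree if some sequence $(g_n)$ in $\Fint$ satisfies
\[
\|g_n-f\|_\infty\to0
\qquad\text{and}\qquad
d_M\big((\cC^*_{g_n},h_{g_n}),(\cC,h_f)\big)\to0.
\]
\end{definition}

This is \cite[Def 4.1]{AC}, except that we do not ask $\supp(f)$ to be connected. We now prove the main theorem.

\begin{theorem}
\label{thm:main}
Let $f$ be continuous. For every $g\in\Fint$,
\begin{equation}
\label{eq:main}
d_M\big((\cC_g^*,h_g),(\cH_f,h_f)\big)\le\|f-g\|_\infty .
\end{equation}
Suppose further that $f$ is a uniform limit of functions in $\Fint$, as is the case if it admits an axiom cluster tree. Then a cluster tree $\cC$ for $f$ is an axiom cluster tree if and only if $d_M((\cC,h_f),(\cH_f,h_f))=0$. In particular, $\cH_f$ is one.
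\end{theorem}

\begin{proof}
Let $\eta=\|f-g\|_\infty$. Merge heights are nonnegative, so for \eqref{eq:main} it suffices to show that each member of either tree with height $t>\eta$ lies in a member of the other with height at least $t-\eta$.

Let $C\in\cC_g^*$ have $h_g(C)=t>\eta$. Then $f\ge t-\eta$ on $C$, and by continuity also on $\overline C$. By Proposition~\ref{prp:blocks} and Lemma~\ref{lem:blocks}, $\overline C$ is connected, so it lies in a component of $\{f\ge t-\eta\}$.

Let $H\in\cH_f$ have $h_f(H)=t>\eta$. Then $H$ is a connected subset of $\{g\ge t-\eta\}$. By Lemma~\ref{lem:blocks} it lies in a $(t-\eta)$-block, which belongs to $\cC_g^*$ by Proposition~\ref{prp:blocks}. This proves \eqref{eq:main}.

By \eqref{eq:main}, whenever $g_n\in\Fint$ and $g_n\to f$ uniformly, the merge heights of $\cC^*_{g_n}$ converge uniformly to $m_f$. They therefore converge uniformly to $m_{\cC,f}$ if and only if $m_{\cC,f}=m_f$.
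\end{proof}

\subsection{Existence of the Limit}

\begin{definition}[\textbf{Internally connected partition property}]
The space $\Omega$ has this property if it is connected and, for each $r>0$, has a locally finite, internally connected partition into regions of diameter at most $r$.
\end{definition}

Euclidean spaces have this property (Proposition~\ref{prp:euclidean}).

\begin{proposition}
\label{prp:existence}
Let $\Omega$ have the internally connected partition property, and let $f$ be continuous with $\{f\ge t\}$ compact for all $t>0$. Then $f$ is a uniform limit of functions in $\Fint$.
\end{proposition}

\begin{proof}
Fix $\eta>0$ and let $K=\{f\ge\eta\}$. There is $r>0$ such that $|f(x)-f(y)|\le\eta$ whenever $d(x,y)\le r$. Otherwise we would have $d(x_n,y_n)\to0$ with $f(x_n)>f(y_n)+\eta$, so that $x_n\in K$, and $f$ would be discontinuous at a limit point of $(x_n)$.

Take a partition $\{A_i\}$ as in the definition, for this $r$. Only finitely many of its regions meet the compact set $K$. Its graph is connected, by Lemma~\ref{lem:blocks} applied to the connected set $\Omega$. Joining those regions by paths, we obtain a finite, nonempty, connected subgraph $\{A_i:i\in I\}$ that covers $K$. Pick $a_i\in A_i$ and set
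\[
g=\sum_{i\in I}\big(f(a_i)+\eta\big)\,\bbI_{A_i}.
\]
On these regions $|f-g|\le2\eta$, and off them $g=0\le f<\eta$.

To conclude that $g\in\Fint$, we check that $S=\bigcup_{i\in I}\overline{A_i}$ has connected interior. Let $O$ be the union of the connected sets $\Int(\overline{A_i}\cup\overline{A_j})$ over $i,j\in I$ with $A_i\sim A_j$, including $i=j$. Two of these sets overlap when they share an index, and the subgraph is connected, so $O$ is connected. The set $S\setminus O$ is nowhere dense, being covered by the boundaries of the finitely many closed sets $\overline{A_i}$. Hence $O\subseteq\Int(S)\subseteq\overline O$, and $\Int(S)$ is connected.
\end{proof}

In \cite[Prop 4.4]{AC}, the upper level sets are assumed bounded and closed bounded sets are assumed compact, so that result is a special case. It also assumes that $\{f\ge t\}$ is connected for small $t$. This can fail even when the support is connected, as for $e^{-x^2}\sin^2x$ on $\bbR$.

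Conversely, functions in $\Fint$ have bounded support, so their uniform limits have bounded upper level sets. Thus \emph{a continuous density on a Euclidean space admits an axiom cluster tree if and only if it vanishes at infinity, and in that case its axiom cluster trees are exactly the cluster trees at merge distortion zero from Hartigan's.}

\subsection{Functions with Disconnected Support}

The preceding results already apply to such functions, and they agree with the piece-by-piece construction of \cite[Sec 4.2]{AC}. Indeed, let $f=f_1+\dots+f_N$, where the $f_j$ are continuous and their supports have disjoint interiors. The sets $\{f_j>0\}$ are open and disjoint, so $f=f_j$ on $\supp(f_j)$ and $\cH_f=\bigcup_j\cH_{f_j}$. If $\cC_j$ is an axiom cluster tree for $f_j$, then by Theorem~\ref{thm:main} the merge height of $\bigcup_j\cC_j$ is $\max_j m_{f_j}=m_f$.

\section{Discussion}
\label{sec:discussion}

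\subsection{Boundaries of Regions}
\label{sec:boundaries}

The neighbor relation only sees closures, so (A1)--(A3) do not quite force a set to be connected. They do when any two neighboring $A_i$ have connected union, as for the cubes of Appendix~\ref{sec:euclidean}. In general, the condition in Theorem~\ref{thm:pw} cannot be left out.

\begin{example}
The function $g=2\,\bbI_{(0,1)}+\bbI_{(1,2)}$ on $\bbR$ is in $\Fint$. Its Hartigan cluster $(1,2)$ violates (A3), so $\cC_g^*\ne\cH_g$.
\end{example}

Theorem~\ref{thm:main} is unaffected, because its proof only uses the connectedness of $\overline C$. One might think of discarding the disconnected members of $\cC_g^*$ instead, but the main theorem would then be false.

\begin{example}
Let $f(x,y)=x$ on $\Omega=[0,1]^2$. Cut $\Omega$ into $n$ equal vertical strips, each containing its right edge, and let $g_n=k/n$ on the $k$th. For $k\ge2$, split the $k$th strip into two regions along the segment from $(\frac{k-1}{n},\frac12)$ to $(\frac{2k-1}{2n},0)$. Attach the segment itself to the region that contains its left endpoint, lowering $g_n$ on it to $(k-1)/n$. Then $g_n\in\Fint$ and $\|g_n-f\|_\infty\le1/n$. The members of $\cC^*_{g_n}$ are the sets $\{g_n\ge k/n\}$, $1\le k\le n$, and all but $\Omega$ are disconnected. Discarding them would give the limit $\{\Omega\}$, at merge distortion $1$ from $\cH_f$.
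\end{example}

\subsection{The Choice of Grid}

The grid in \cite[App B]{AC} shifts alternate layers by $\frac12$ in all the remaining coordinates. This works in the plane but not in $\bbR^3$. There the grid contains the unit cubes with lower corners $(0,0,0)$ and $(1,\frac12,1)$. Their closures meet only in the segment $\{1\}\times[\frac12,1]\times\{1\}$, so they are not neighbors. The statement \cite[Prop B.1]{AC} is nevertheless true, and the appendix proves it with the shifts $\frac12,\frac14,\frac18,\dots$.

\appendix

\section{Euclidean Spaces}
\label{sec:euclidean}

\begin{proposition}
\label{prp:euclidean}
For every $n\ge1$, the internally connected partition property holds in $\bbR^n$.
\end{proposition}

\begin{proof}
By scaling, it suffices to find an internally connected partition into unit cubes; such a partition is locally finite by a volume count. Consider the additive group
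\[
\Lambda=\big\{v\in\bbR^n:\ v_n\in\bbZ,\ \ v_j-\tfrac12v_{j+1}\in\bbZ\ \text{ for } j<n\big\}.
\]
The cubes $Q_v=v+[0,1)^n$, $v\in\Lambda$, partition $\bbR^n$, because the condition $x\in Q_v$ determines $v_n,v_{n-1},\dots,v_1$ in turn. Each cube is its own neighbor.

Suppose that $u\ne v$ and that $\overline{Q_u}$ meets $\overline{Q_v}$. Then $w=u-v\in\Lambda$ has all its coordinates in $[-1,1]$. Its last nonzero coordinate $w_k$ is an integer, and after swapping $u$ and $v$ if necessary, $w_k=1$. No earlier coordinate is an integer: we have $w_{k-1}\in\frac12+\bbZ$ if $k>1$, and $w_j\in\bbZ$ implies $w_{j+1}\in\bbZ$. Hence $|w_j|<1$ for all $j\ne k$.

The two cubes thus lie on opposite sides of the hyperplane $x_k=u_k$, and the midpoint $p$ of their centers is in the relative interior of a facet of each. So the connected set $\Int(Q_u)\cup\{p\}\cup\Int(Q_v)$ is contained in $\Int(\overline{Q_u}\cup\overline{Q_v})$ and is dense in it. Therefore $Q_u\sim Q_v$.
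\end{proof}

Since $p\in Q_u\cap\overline{Q_v}$, neighboring cubes also have connected union. The approximations that Proposition~\ref{prp:existence} builds on this grid therefore satisfy $\cC_g^*=\cH_g$.

\end{document}
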